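# A Critical Horizon for Time-Consistent Minimum-Variance Portfolios with Many Risky Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all assets are risky, the time-consistent global minimum-variance strategy adds an intertemporal hedge to the myopic portfolio. This paper determines what the hedge does to out-of-sample risk when it is estimated. We assume constant coefficients, unconstrained continuous trading, and estimates fixed at the initial date from $n$ Gaussian returns on $p$ assets, with $p/n\to\rho<1$. We consider the regime in which the estimated minimum variance is small relative to the squared slope of the estimated frontier, where the hedge has been held to be negligible. We show instead that it has a critical horizon $T^*$. For $T<T^*$, the ratio of the time-consistent to the myopic variance converges to $\cos^{2\theta}\xi\cdot\tan\xi/\xi$, where $\xi=\lim\pi T/(2T^*)$ and $\theta$ is the share of signal in the estimated mean. The hedge raises risk at all such horizons exactly when $\theta\le1/3$, and lowers it at all of them exactly when $\theta\ge1/2$. Beyond $T^*$, the ratio explodes exponentially if $2\theta(1-\rho)^2<1$ and collapses if the inequality is reversed. Finally, we construct a time-consistent strategy that is asymptotically never riskier than the myopic one, provided only that the minimum variance rate times the horizon stays bounded.

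*JEL Classification:* C13, C61, G11

*Key words:* Time-consistent strategy; Global minimum-variance strategy; Abel's differential equation; Estimation risk; Phase transition

## 1. Introduction

The mean-variance (MV) analysis of Markowitz (1952) was made dynamic by Li and Ng (2000) and Zhou and Li (2000), whose strategies require pre-commitment. Basak and Chabakauri (2010) and Björk et al. (2017) developed the time-consistent alternative, which is an equilibrium among the investor's successive selves. For markets with only risky assets, Yao et al. (2014) solved the pre-commitment problem, while Pun (2018) and Lam et al. (2019) solved the time-consistent one.

Pun (2018) showed that the time-consistent global minimum-variance (GMV) strategy is the myopic portfolio plus an intertemporal hedge, whose size solves an Abel differential equation. The coefficients of this equation are the minimum variance $a$ and the squared slope $b$ of the efficient frontier. He observed that the estimate of $a/b$ is tiny for large portfolios, and concluded that the hedge then disappears.

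The hedge depends on expected returns, which are hard to estimate. For single-period portfolios, the cost of estimation is well understood; see Kan and Zhou (2007), El Karoui (2010), Kan et al. (2022) and Bodnar et al. (2024). For pre-commitment strategies, Chiu et al. (2017) studied the damage done by high dimension, and Deng et al. (2026) recently derived limiting out-of-sample Sharpe ratios. The latter work has a risk-free asset, so its time-consistent policy contains no hedge. Diris et al. (2015) found empirically, in a model with predictable returns, that estimation error removes the value of hedging demands.

In this paper, we ask whether the estimated time-consistent GMV strategy is really less risky than the myopic one. To our knowledge, its out-of-sample variance has not been derived before. The difficulty is that the hedge is a vanishing multiple of an exploding fund, so the limit $a/b\to0$ is singular.

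We make three contributions, all for constant coefficients, Gaussian data and estimates fixed at the initial date.

First, we obtain an exact formula for the out-of-sample variance and find its limit on both sides of a critical horizon (Theorem 3.1). The hedge is negligible only at horizons much shorter than the critical one. This corrects the equivalence claimed in Pun (2018).

Second, we rank the three strategies considered there. Against the myopic strategy, the ranking changes at the signal shares $1/3$, $1/2$ and $1/(2(1-\rho)^2)$. The last threshold alone decides the comparison with pre-commitment (Propositions 4.1 and 4.2).

Third, we give a corrected time-consistent strategy (Theorem 4.1). If $aT$ is bounded, it is asymptotically no riskier than the myopic strategy. If the signal share is positive and the horizon is a positive fraction, below one, of its own critical horizon, a suitable risk tolerance makes it better in both mean and variance.

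Section 2 sets up the problem. Section 3 analyzes the Abel equation and proves the main limit theorem. Section 4 compares the strategies and presents the correction. Section 5 gives numerical illustrations, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Formulation of the Out-of-Sample Problem

### 2.1. The Model

There are $p$ risky assets with constant mean vector $\mu$, volatility matrix $\sigma$ and positive-definite covariance matrix $\Sigma=\sigma\sigma'$. A vector $u(t)$ of money amounts generates the wealth process
$$dX(t)=u(t)'(\mu\,dt+\sigma\,dB(t)),\qquad \mathbf 1'u(t)=X(t),\qquad X(0)=1,$$
where $B$ is a standard Brownian motion. We write
$$a=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\quad w=a\Sigma^{-1}\mathbf 1,\quad c=w'\mu,\quad z=\Sigma^{-1}(\mu-c\mathbf 1),\quad b=z'\mu.$$
Thus $w$ is the static GMV portfolio, and $z$ is a zero-cost fund whose mean and variance both equal $b$.

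Let $\tau=T-t$. By Proposition 3.1 and Corollary 3.2 of Pun (2018), the criterion $\lambda\mathbb E[X(T)]-\mathrm{Var}(X(T))$, $\lambda\ge0$, has the equilibrium strategy
$$u_{tc}(t)=\big(w-y(\tau)z\big)X(t)+\frac{\lambda(1-y(\tau))}{2e_1(\tau)}\,z.\tag{1}$$
Here $e_1(\tau)=\exp(c\tau-b\int_0^\tau y)$, and $y$, which is $1-1/e_2$ in his notation, solves the Abel equation
$$\frac{dy}{d\tau}=(1-y)(a+by^2),\qquad y(0)=0.\tag{2}$$
The GMV strategy is the case $\lambda=0$, which is meant unless we say otherwise.

The myopic GMV strategy is $u_{my}(t)=wX(t)$. The pre-commitment GMV strategy is the target-based strategy of Yao et al. (2014) (Corollary 4.1 of Pun, 2018) whose target $Y$ equals the resulting expected wealth:
$$u_{pc}(t)=(w-z)X(t)+Ye^{-(a+c)\tau}z,\qquad Y=\frac{(a+b)e^{(c-b)T}}{a+be^{-(a+b)T}}.\tag{3}$$

### 2.2. The Estimated Strategies

At time $0$, the investor forms estimates $(\hat\mu,\hat\Sigma)$, independent of $B$, and substitutes them into these strategies. Hats denote the resulting quantities. We let $V_{tc}$, $V_{my}$ and $V_{pc}$ be the variances of $X(T)$ under the true parameters, conditional on the estimates. Our main object is the risk ratio
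$$\mathcal R=V_{tc}/V_{my}.$$

Limits are taken as $p\to\infty$, in probability where they are random. The parameters, the horizon $T$ and the length $L$ of the estimation window may all depend on $p$.

**Assumption 2.1.** We have $\hat\mu\sim N(\mu,\Sigma/L)$. The matrix $A=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ is positive-definite and independent of $\hat\mu$, and its law is invariant under orthogonal conjugation. Moreover, $\|A\|=O_{\mathbb P}(1)$, $\operatorname{tr}A/p\to\alpha$ and $\operatorname{tr}A^2/p\to\alpha\gamma$ for constants $\alpha,\gamma>0$.

A known covariance matrix gives $\alpha=\gamma=1$. The leading example is the *sample case*. There the investor observes $n$ independent returns with law $N(\mu L/n,\Sigma L/n)$, where $p/n\to\rho\in[0,1)$, and multiplies their sample mean and covariance by $n/L$. The Marchenko–Pastur law and the convergence of the smallest Wishart eigenvalue (Bai and Silverstein, 2010) give Assumption 2.1 with
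$$\alpha=(1-\rho)^{-1},\qquad \gamma=(1-\rho)^{-2}.$$

Noise in $\hat\mu$ inflates the squared slope. We define the inflated value and the *critical horizon* by
$$\bar b=b+\frac{p-1}{L},\qquad T^*=\frac{\pi}{2\sqrt{a\bar b}}.$$

**Assumption 2.2.** We have $a/\bar b\to0$, $\;b/\bar b\to\theta\in[0,1]$, and $\pi T/(2T^*)\to\xi\in[0,\infty]$.

We call $\theta$ the *signal share*. The first condition holds whenever $aL=o(p)$, and the other two always hold along a subsequence.

If the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, $L$ is fixed and $b=O(p)$, then $T^*$ is of order one. If instead $a$ is bounded below, as a common factor may cause, and $L$ is fixed, then $T^*\to0$.

## 3. Out-of-Sample Risk of Time-Consistent Strategies

### 3.1. Analysis of the Abel Differential Equation

For $b>0$, put $\epsilon=\sqrt{a/b}$. The substitution $y(\tau)=\epsilon\,\eta(\sqrt{ab}\,\tau)$ turns (2) into
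$$\eta'(s)=(1+\eta^2)(1-\epsilon\eta),\qquad \eta(0)=0.\tag{4}$$
The solution increases and stays below $1/\epsilon$. We set
$$\ell=\tfrac12\log(1+\eta^2),\qquad H=-\log(1-\epsilon\eta).$$

**Proposition 3.1.** *For all $\epsilon,s>0$,*
$$H=\epsilon\int_0^s(1+\eta^2),\qquad \int_0^s\eta=\ell+H-\epsilon s,\qquad (1+\epsilon^2)s=\arctan\eta+\epsilon(\ell+H).\tag{5}$$
*Moreover:*

1. *For $s<\pi/2$, we have $s-\epsilon\log\sec s\le\arctan\eta(s)\le s$. Hence, as $\epsilon\to0$, $\eta\to\tan$ uniformly on compact subsets of $[0,\pi/2)$.*
2. *If $\epsilon\to0$ and $\liminf s\ge\pi/2$, then $\eta(s)\to\infty$ and $\epsilon H(s)=(1+\epsilon^2)s-\pi/2+o(1)$.*

*Proof.* By (4),
$$H'=\epsilon(1+\eta^2),\qquad \ell'=\eta-\epsilon\eta^2,\qquad (\arctan\eta)'=1-\epsilon\eta.$$
Integrating these and their linear combinations gives (5). The last equation gives $\eta\le\tan$ on $[0,\pi/2)$, and substituting this bound back gives the first claim.

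In the second claim, $\eta(s)\to\infty$ by monotonicity and the first claim. Since $\epsilon\ell\le\frac\epsilon2\log(1+\epsilon^{-2})\to0$, the third identity in (5) finishes the proof. $\square$

The time $\pi/(2\sqrt{ab})$ is the classical passage time through the bottleneck near a saddle-node bifurcation; see Strogatz (1994, Section 4.3). For small $\epsilon$, the hedge coefficient $y$ is near $0$ before this time and near $1$ after it.

**Remark.** Proposition 4.2 in the accepted manuscript of Pun (2018) bounds $e_2-1$ by $\sqrt{a/b}$ at every horizon. This cannot hold, because (5) gives $e_2=e^H\ge e^{a\tau}$. The separable solution used there has the wrong sign on $T-t$. The strategy (1) is unaffected.

Even a small $y$ does not make the hedge negligible. The variance of $yz$ relative to that of $w$ is $by^2/a=\eta^2$, which is governed by the product $ab$.

### 3.2. An Exact Formula for the Risk Ratio

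Let $\hat\epsilon=\sqrt{\hat a/\hat b}$ and $\hat\omega=\sqrt{\hat a\hat b}$. We compare the true moments of the two estimated funds with their in-sample values through
$$\theta_*=\frac{\hat z'\mu}{\hat b},\qquad \delta=\frac{\hat w'\mu-\hat c}{\hat\omega},\qquad G=\begin{pmatrix}\hat w'\Sigma\hat w/\hat a&\hat w'\Sigma\hat z/\hat\omega\\ \hat w'\Sigma\hat z/\hat\omega&\hat z'\Sigma\hat z/\hat b\end{pmatrix}.$$
We write $g$ for the upper-left entry of $G$. From now on, (4) is taken with $\epsilon=\hat\epsilon$. Unless an argument is shown or they are integrated, $\eta,\ell,H$ are evaluated at $s=\hat\omega T$. Note that $\hat\epsilon s=\hat aT$.

**Proposition 3.2.** *For any estimates with $\hat\Sigma$ positive-definite and $\hat b>0$, there is a number $\gamma_*$ between the eigenvalues of $G$ such that*
$$\mathcal R=(1+\eta^2)^{-\theta_*}\;e^{(\gamma_*-2\theta_*)(H-\hat aT)}\;e^{(\gamma_*-g)\hat aT}\;\frac{1-e^{-\gamma_*H}}{1-e^{-g\hat aT}}.\tag{6}$$
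*If $2\theta_*\ge\gamma_*$, then*
$$\mathcal R\le\max(1,\gamma_*)\max(1,1/g)\,e^{(\gamma_*-g)\hat aT}\,(1+\eta^2)^{-\theta_*}\frac{\eta}{\arctan\eta}.\tag{7}$$

*Proof.* Given the estimates, both strategies have deterministic weights $\varpi(t)$. Wealth is therefore lognormal, with variance
$$\exp\Big(2\int_0^T\varpi'\mu\Big)\Big[\exp\Big(\int_0^T\varpi'\Sigma\varpi\Big)-1\Big].$$
For $\varpi=\hat w$, the two integrals are $\hat w'\mu T$ and $g\hat aT$. For $\varpi=\hat w-\hat\epsilon\eta(\hat\omega\tau)\hat z$, (5) shows that they are
$$\hat w'\mu T-\theta_*(\ell+H-\hat aT)\qquad\text{and}\qquad\hat\epsilon\int_0^s(1,-\eta)G(1,-\eta)'=\gamma_*H.$$
Dividing the two variances gives (6).

For (7), first note that $H(r)\ge\hat\epsilon r$. This bounds the second factor of (6) by one. It also gives
$$\hat\epsilon\arctan\eta=\hat\epsilon\int_0^se^{-H(r)}dr\le1-e^{-\hat aT}.$$
Now use $1-e^{-H}=\hat\epsilon\eta$ and the elementary bounds
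$$\min(1,k)\le\frac{1-e^{-kx}}{1-e^{-x}}\le\max(1,k),\qquad k,x>0.\tag{8}$$
$\square$

With known parameters and $b>0$, we have $\theta_*=1$ and $G=I_2$. Then (7) reads $\mathcal R\le\sin(2\phi)/(2\phi)<1$, where $\phi=\arctan\eta$. Hence the hedge always reduces risk when there is no estimation error.

### 3.3. The Critical Horizon

In the sample case, limits of the following kind are familiar from the single-period literature cited in Section 1. We need them with rates, and give a proof in Appendix A.

**Lemma 3.1.** *Under Assumption 2.1, let $\alpha_p=\operatorname{tr}A/p$. Then*
$$a/\hat a-\alpha_p,\qquad \hat b/\bar b-\alpha_p,\qquad \theta_*-b/\bar b$$
*are all $O_{\mathbb P}(p^{-1/2})$. Moreover, $G\to\gamma I_2$ and $\delta\to0$.*

The bias $\alpha$ cancels in the product $\hat a\hat b$. Under both assumptions, we thus have
$$\hat\epsilon\to0,\qquad s\to\xi,\qquad\theta_*\to\theta,\qquad G\to\gamma I_2,\qquad\delta\to0.\tag{9}$$
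In proofs, we pass to subsequences along which these limits, and $\hat b/\bar b\to\alpha$, hold almost surely.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *If $\xi<\pi/2$, then*
$$\mathcal R\to F_\theta(\xi):=\cos^{2\theta}\xi\;\frac{\tan\xi}{\xi},\qquad F_\theta(0):=1.\tag{10}$$
2. *If $\pi/2<\xi\le\infty$, then $\bar b(T-T^*)\to\infty$ and*
$$\frac{\log\mathcal R}{\bar b\,(T-T^*)}\to\alpha(\gamma-2\theta).\tag{11}$$
3. *If $\xi=\pi/2$, then $\mathcal R\to\infty$ when $2\theta<\min(1,\gamma)$, and $\mathcal R\to0$ when $2\theta>\max(1,\gamma)$.*

*Proof.* Suppose that $\xi<\pi/2$. Then $\hat aT\to0$. By Proposition 3.1, $\eta\to\tan\xi$ and
$$\frac{H}{\hat aT}=\frac1s\int_0^s(1+\eta^2)\to\frac{\tan\xi}{\xi}.$$
In particular $H\to0$. The middle two factors of (6) tend to one, and (10) follows.

Suppose that $\xi>\pi/2$, and put $D=(s-\pi/2)/\hat\epsilon$. Proposition 3.1 gives $H/D\to1$. The terms $\hat aT=\hat\epsilon s$ and $\ell=O(\log(1/\hat\epsilon))$ are $o(D)$. Since $s\ge1$ eventually, the denominator in (6) lies between $1-e^{-g\hat\epsilon}$ and $1$, so its logarithm is also $o(D)$. The numerator tends to one. Hence $\log\mathcal R/D\to\gamma-2\theta$. Finally,
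$$\frac{D}{\bar b(T-T^*)}=\frac{\hat b}{\bar b}\cdot\frac{1-\pi/(2s)}{1-T^*/T}\to\alpha,$$
and $D\to\infty$. This proves the second claim.

Suppose that $\xi=\pi/2$. Then $\hat aT\sim\hat\epsilon\pi/2$ and $\eta\to\infty$. By (6) and (8), $\mathcal R$ is within constant factors of
$$\eta^{1-2\theta_*}e^{(\gamma_*-2\theta_*)H}.\tag{12}$$
Since $H\ge0$, the third claim follows. $\square$

The limit (10) does not involve $\alpha$ or $\gamma$. Before the critical horizon, covariance error inflates the risks of both strategies by the same factor. After it, covariance error helps to decide which strategy is exponentially riskier. The theorem leaves the ranking open when $2\theta=\gamma$ in the second case, and for the remaining values of $\theta$ in the third.

## 4. Properties of the Estimated Strategies

### 4.1. Link with Myopic Strategies

The two factors in (10) pull in opposite directions. The hedge adds variance, which gives $\tan\xi/\xi>1$. It also lowers the true drift and so damps earlier fluctuations of wealth, which gives $\cos^{2\theta}\xi$. Only the signal in $\hat\mu$ contributes to the damping.

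**Proposition 4.1.** *For $0<\xi<\pi/2$, the sign of $F_\theta(\xi)-1$ is that of $\vartheta(\xi)-\theta$, where*
$$\vartheta(\xi)=\frac{\log(\tan\xi/\xi)}{2\log\sec\xi}.$$
*The function $\vartheta$ increases strictly from $1/3$ to $1/2$ on $(0,\pi/2)$.*

*Proof.* The first claim follows by taking logarithms. Write $\vartheta=\frac12(1-P/Q)$, where $P=\log(\xi/\sin\xi)$ and $Q=\log\sec\xi$. Euler's products for sine and cosine give
$$P=\sum_{j\ge1}\beta_j\xi^{2j},\qquad Q=\sum_{j\ge1}(4^j-1)\beta_j\xi^{2j},\qquad\beta_j=\frac{\zeta(2j)}{j\pi^{2j}}>0.$$
Therefore
$$\xi(P'Q-PQ')=\sum_{i<j}2(j-i)(4^i-4^j)\beta_i\beta_j\,\xi^{2i+2j}<0.$$
Thus $P/Q$ decreases strictly. It tends to $1/3$ at $0$ and to $0$ at $\pi/2$. $\square$

The power-series argument is standard, and the bound $\vartheta>1/3$ is the Adamović–Mitrinović inequality $(\sin\xi/\xi)^3>\cos\xi$; see Mitrinović (1970). Table 1 combines Proposition 4.1 with Theorem 3.1.

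| Signal share | $0<\xi<\pi/2$ | $\xi>\pi/2$ |
|---|---|---|
| $\theta\le1/3$ | riskier | exponentially riskier |
| $1/3<\theta<1/2$ | safer below $\vartheta^{-1}(\theta)$, riskier above it | exponentially riskier |
| $1/2\le\theta<\gamma/2$ | safer | exponentially riskier |
| $\theta>\gamma/2$ | safer | exponentially safer |

*Table 1: The time-consistent against the myopic GMV strategy in the sample case, where $\gamma=(1-\rho)^{-2}$.*

The last row is empty once $\rho\ge1-1/\sqrt2\approx0.293$. For $1/2<\theta<\gamma/2$, the limiting ratio falls to zero as the horizon approaches $T^*$ from below, yet it is infinite at every horizon beyond $T^*$.

### 4.2. Link with Pre-Commitment Strategies

The condition $2\theta>\gamma$ says that $2\hat z'\mu>\hat z'\Sigma\hat z$ in the limit. This is the break-even condition for a single-period plug-in position in $\hat z$, of the kind studied by Kan and Zhou (2007) and Kan et al. (2022). It also governs the pre-commitment strategy.

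**Proposition 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold with $0<\xi<\infty$. Then $\bar bT\to\infty$ and*
$$\frac{\log(V_{pc}/V_{my})}{\bar bT}\to\alpha(\gamma-2\theta),\qquad\frac{\log(V_{pc}/V_{tc})}{\bar bT}\to\alpha(\gamma-2\theta)\min\Big(1,\frac{\pi}{2\xi}\Big).$$

On the exponential scale, the time-consistent investor behaves like the pre-commitment investor until $T^*$ remains, and like the myopic investor afterwards. In the sample case with $\rho>1-1/\sqrt2$, time consistency gives exponentially lower variance than pre-commitment, however strong the signal is.

### 4.3. Positive Risk Tolerance

The damping in (10) comes with a lower expected wealth. The next result allows $\lambda>0$, so that means can be compared as well.

**Proposition 4.3.** *Suppose that Assumptions 2.1 and 2.2 hold with $0<\xi<\pi/2$. Let $\lambda$, which may depend on the estimates, satisfy $\lambda e^{-\hat cT}/(2\hat\epsilon)\to\Lambda\in[0,\infty)$. Define*
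$$m(r)=\sec^\theta r\,\Big(\cos^\theta\xi+\theta\Lambda\int_r^\xi\cos^{\theta-1}x\,dx\Big).$$
*Divided by their myopic GMV counterparts, the conditional mean and variance of terminal wealth under the estimated strategy (1) converge to*
$$m(0)\qquad\text{and}\qquad\frac1\xi\int_0^\xi\cos^{2\theta}r\,\Big[m(r)^2+\big(\Lambda\sec r-m(r)\tan r\big)^2\Big]dr.\tag{13}$$
*For $\theta=1$, these limits equal $\cos\xi+\Lambda\xi$ and $\sin(2\xi)/(2\xi)+\Lambda^2$.*

For $\theta>0$, choose $\Lambda$ so that $m(0)=1$. As $\xi\to0$, we get $\Lambda=\xi/2+O(\xi^3)$ and $m(r)=1-\theta r(\xi-r)/2+O(\xi^4)$. The variance ratio in (13) becomes
$$1+\tfrac1{12}(1-6\theta)\,\xi^2+O(\xi^4).$$
A signal threshold therefore persists at equal expected wealth, and its short-horizon value is $1/6$.

### 4.4. A Corrected Time-Consistent Strategy

We work in the sample case. Put
$$\theta_0=1-\frac{p-1}{(1-p/n)L\hat b},\qquad \hat\theta=\begin{cases}\theta_0,&\theta_0\ge p^{-1/4},\\0,&\text{otherwise,}\end{cases}\qquad\hat\gamma=(1-p/n)^{-2}.$$
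The *corrected strategy* is the equilibrium strategy (1) for the parameters
$$\tilde\mu=\hat c\mathbf 1+\hat\theta(\hat\mu-\hat c\mathbf 1),\qquad\tilde\Sigma=\hat\gamma\hat\Sigma.$$
Tildes denote the associated quantities. Shrinking the mean toward $\hat c\mathbf 1$ goes back to Jorion (1986). Here it slows the clock of the Abel equation, because $\tilde\omega=\hat\theta\hat\omega$.

**Theorem 4.1.** *Consider the sample case.*

1. *If $aT$ is bounded, then $\mathbb P(\tilde{\mathcal R}>1+k)\to0$ for every $k>0$. No other condition on $\mu$, $\Sigma$ or $L$ is needed.*
2. *Under Assumption 2.2 with $\theta>0$, let $\tilde\xi=\theta\xi$. Then $\tilde{\mathcal R}\to F_1(\tilde\xi)=\sin(2\tilde\xi)/(2\tilde\xi)$ if $\tilde\xi<\pi/2$, and $\tilde{\mathcal R}\to0$ otherwise.*
3. *If in addition $0<\tilde\xi<\pi/2$, the interval*
$$\frac{1-\cos\tilde\xi}{\tilde\xi}<\Lambda<\sqrt{1-\frac{\sin2\tilde\xi}{2\tilde\xi}}$$
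*is nonempty. For such $\Lambda$, take $\lambda=2\Lambda\tilde\epsilon e^{\hat cT}$. With probability tending to one, the corrected strategy then has both a higher mean and a lower variance than the myopic GMV strategy.*

*Proof.* If $\hat\theta=0$, then $\tilde z=0$ and the strategy is myopic. Otherwise, substitution gives
$$\tilde w=\hat w,\quad\tilde c=\hat c,\quad\tilde a=\hat\gamma\hat a,\quad\tilde z=\frac{\hat\theta}{\hat\gamma}\hat z,\quad\tilde b=\frac{\hat\theta^2}{\hat\gamma}\hat b,$$
and hence
$$\tilde\epsilon=\frac{\hat\gamma\hat\epsilon}{\hat\theta},\qquad\tilde\theta_*=\frac{\theta_*}{\hat\theta},\qquad\tilde G=\frac G{\hat\gamma},\qquad\tilde\delta=\frac\delta{\hat\theta}.$$

Since $(n-1)\hat a/a\sim\chi^2_{n-p}$ (Muirhead, 1982, Theorem 3.2.12), Lemma 3.1 yields
$$(1-p/n)\,\hat b/\bar b=1+O_{\mathbb P}(p^{-1/2}).$$
Thus $\theta_0$ and $\theta_*$ both equal $b/\bar b+O_{\mathbb P}(p^{-1/2})$. On the event $\hat\theta>0$, it follows that $\tilde\theta_*=1+O_{\mathbb P}(p^{-1/4})$. Also, $\tilde G\to I_2$.

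If $aT$ is bounded, then $\tilde aT=O_{\mathbb P}(1)$. Apply (7) to the corrected estimates, and use $\eta/\arctan\eta\le\sqrt{1+\eta^2}$. On the event $\hat\theta>0$, outside an event of vanishing probability,
$$\tilde{\mathcal R}\le(1+o_{\mathbb P}(1))\,(1+\eta^2)^{1/2-\tilde\theta_*}\le1+o_{\mathbb P}(1).$$
This proves the first claim.

If $\theta>0$, then $\hat\theta\to\theta$. The corrected estimates therefore satisfy (9) with $(\theta,\gamma,\xi)$ replaced by $(1,1,\tilde\xi)$. The proofs of Theorem 3.1 and Proposition 4.3 use only (9), apart from the final conversion of $D$ into $\bar b(T-T^*)$. This gives the second claim.

It also gives the limiting ratios $\cos\tilde\xi+\Lambda\tilde\xi>1$ and $\sin(2\tilde\xi)/(2\tilde\xi)+\Lambda^2<1$ in the third claim. The interval is nonempty because, for $0<x<\pi/2$,
$$x\sin x\cos x+(1-\cos x)^2<x^2\cos x+x^2(1-\cos x)=x^2.$$
$\square$

Both endpoints of the interval are estimated consistently by replacing $\tilde\xi$ with $\tilde\omega T$.

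## 5. Illustrations with Empirical Estimates

Table 2 reproduces the mean estimates in Table 1 of Pun (2018). We add the product of the reported means and the implied critical horizon, in the time units of that table.

| | Inter'l, $p=9$ | Sectors, $p=11$ | FF+1, $p=21$ | S&P, $p=100$ | S&P, $p=300$ | S&P, $p=481$ |
|---|---|---|---|---|---|---|
| $\hat a$ | 0.0171 | 0.0111 | 0.0100 | 2.815e-4 | 9.343e-5 | 6.971e-6 |
| $\hat b$ | 0.9570 | 1.8266 | 5.3283 | 1.7875 | 8.4094 | 97.641 |
| $\hat a/\hat b$ | 0.0208 | 0.0063 | 0.0024 | 1.632e-4 | 1.173e-5 | 8.510e-8 |
| $\hat a\hat b$ | 0.0164 | 0.0203 | 0.0533 | 5.03e-4 | 7.86e-4 | 6.81e-4 |
| $\pi/(2\hat\omega)$ | 12.3 | 11.0 | 6.8 | 70 | 56 | 60 |

*Table 2: Reported estimates and implied critical horizons.*

Across the three S&P columns, the ratio $\hat a/\hat b$ falls by a factor of about 1900, while the product varies by a factor below 1.6. The relative size of the hedge therefore shows no tendency to vanish as $p$ grows. For the "FF+1" parameters and the horizon $T=3$ used in Pun (2018), Proposition 3.1 gives $0.65<\eta^2<0.69$. The initial hedge carries about two thirds as much in-sample variance as the myopic position.

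As a second illustration, we evaluate the limit formulas for a hypothetical market with $p=500$, $n=1000$, $L=4$ years, $a=0.0036$ and $b=4$ in annual units. Here $\hat a/\hat b$ is about $7\times10^{-6}$, $\theta\approx0.03$ and $T^*\approx2.3$ years. Formula (10) gives $\mathcal R\approx1.17$ at one year and $\mathcal R\approx3.1$ at two years. Reaching $\theta>1/3$ would require $b>(p-1)/(2L)$, that is, a zero-cost fund with an annual Sharpe ratio near $7.9$.

## 6. Conclusion

The estimated time-consistent GMV strategy does not in general reduce to the myopic strategy in high dimensions. Its behavior is governed by the horizon relative to $T^*$ and by the share of signal in the estimated mean. With a weak signal, the hedge increases the variance that it was designed to reduce. When $aT$ is bounded, a shrinkage of the inputs removes this loss asymptotically and keeps the strategy time-consistent.

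Our variances are conditional on estimates fixed at the initial date. The exponential regime also relies on continuous trading with unlimited leverage. Re-estimation during the investment period, discrete rebalancing and portfolio constraints are left for future research.

## A. Proofs

*Proof of Lemma 3.1.* Let $v_0=\sqrt a\,\Sigma^{-1/2}\mathbf 1$, which is a unit vector. We can write
$$\Sigma^{-1/2}\mu=\frac c{\sqrt a}v_0+\nu,\qquad\Sigma^{-1/2}\hat\mu=\Big(\frac c{\sqrt a}+\frac{N_0}{\sqrt L}\Big)v_0+h,\qquad h=\nu+\frac N{\sqrt L}.$$
Here $\nu\perp v_0$ and $|\nu|^2=b$, while $N_0$ and $N$ are standard Gaussian in $\mathbb R$ and in $v_0^\perp$.

The variables $|h|^2$ and $\nu'h$ have means $\bar b$ and $b$. Their variances are at most $4\bar b/L\le4\bar b^2/(p-1)$. Hence
$$|h|^2/\bar b=1+O_{\mathbb P}(p^{-1/2}),\qquad\nu'h/\bar b=b/\bar b+O_{\mathbb P}(p^{-1/2}).\tag{14}$$

Let $x$ be a unit vector determined by $\hat\mu$, and let $k\in\{1,2\}$. Condition on $\hat\mu$ and on the eigenvalues $\lambda_i$ of $A$. Then $x'A^kx$ has the law of $\sum_i\lambda_i^kU_i^2$, with $U$ uniform on the unit sphere. Its mean is $\operatorname{tr}A^k/p$, and its variance is at most $2\|A\|^{2k}/p$. By Chebyshev's inequality and polarization,
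$$x_1'A^kx_2=x_1'x_2\,\frac{\operatorname{tr}A^k}p+|x_1||x_2|\,O_{\mathbb P}(p^{-1/2})\tag{15}$$
for any two vectors $x_1,x_2$ determined by $\hat\mu$.

Put $v_1=h/|h|$, $A_{ij}=v_i'Av_j$ and $\chi=A_{01}/A_{00}$. By (15), $\chi=O_{\mathbb P}(p^{-1/2})$. The definitions give
$$\hat a=\frac a{A_{00}},\qquad\Sigma^{1/2}\hat w=\frac{\sqrt a\,Av_0}{A_{00}},\qquad\Sigma^{1/2}\hat z=|h|\,A(v_1-\chi v_0),$$
where the coefficient $\chi$ is determined by $\mathbf 1'\hat z=0$. Consequently,
$$\hat b=|h|^2(A_{11}-\chi A_{01}),\qquad\hat z'\mu=|h|\,\nu'A(v_1-\chi v_0).$$
The three rates now follow from (14) and (15) with $k=1$.

Taking inner products of $\Sigma^{1/2}\hat w$ and $\Sigma^{1/2}\hat z$ and using (15) with $k=2$ shows that the diagonal entries of $G$ tend to $\alpha\gamma/\alpha=\gamma$. It also shows that the off-diagonal entry tends to $0$.

Finally,
$$\hat w'\mu-\hat c=\sqrt a\,\Big(\frac{\nu'Av_0}{A_{00}}-\frac{N_0}{\sqrt L}-|h|\chi\Big)=\sqrt{a\bar b}\;O_{\mathbb P}(p^{-1/2}),$$
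because $1/L\le\bar b/(p-1)$. Since $\hat\omega/\sqrt{a\bar b}\to1$, we get $\delta\to0$. $\square$

*A normalization.* Subtract the same number $k$ from every entry of $\mu$ and $\hat\mu$, and replace $\lambda$ by $\lambda e^{-kT}$. This multiplies each wealth process by $e^{-kt}$ and leaves $\hat a,\hat b,\theta_*,G,\delta$ unchanged. In the next two proofs, we condition on the estimates and may therefore assume that $\hat c=0$.

*Proof of Proposition 4.2.* Note that $\hat bT=s/\hat\epsilon\to\infty$ and $\log(1/\hat\epsilon)=o(\hat bT)$. Let $\varpi=\hat w-\hat z$ and $\kappa=2\varpi'\mu+\varpi'\Sigma\varpi$. By (9),
$$\varpi'\Sigma\varpi/\hat b\to\gamma,\qquad\kappa/\hat b\to\gamma-2\theta.$$

Write the wealth under the estimated strategy (3) as $\Phi+\Xi$, where $\Phi$ is the wealth under the constant weights $\varpi$. Then
$$\mathrm{Var}(\Phi(T))=e^{\kappa T}\big(1-e^{-\varpi'\Sigma\varpi T}\big)\sim e^{\kappa T}.$$
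The remainder starts at zero and solves
$$d\Xi=(\Xi\varpi+f\hat z)'(\mu\,dt+\sigma\,dB),\qquad0<f(t)=\hat Ye^{-\hat a\tau}\le(1+\hat\epsilon^{-2})e^{-\hat bT}.$$

Both $\hat z'\mu+\varpi'\Sigma\hat z$ and $\hat z'\Sigma\hat z$ are $O(\hat b)$. For fixed $k>0$, Itô's lemma and Young's inequality give
$$\frac d{dt}\mathbb E\,\Xi^2=\kappa\,\mathbb E\,\Xi^2+2f(\hat z'\mu+\varpi'\Sigma\hat z)\,\mathbb E\,\Xi+f^2\hat z'\Sigma\hat z\le(\kappa+k\hat b)\,\mathbb E\,\Xi^2+C_k\hat bf^2.$$
By Gronwall's inequality,
$$\limsup\frac{\log\mathbb E\,\Xi(T)^2}{\hat bT}\le-2+\max(0,\gamma-2\theta+k).$$
For $k<2$, the right side is smaller than $\gamma-2\theta$, because $\gamma-2\theta>-2$. Thus $\Xi(T)$ is negligible in $L^2$ relative to the standard deviation of $\Phi(T)$, and $\log V_{pc}/(\hat bT)\to\gamma-2\theta$.

Also, $\log V_{my}=2\delta s+\log(e^{g\hat\epsilon s}-1)=o(\hat bT)$. Since $\hat b/\bar b\to\alpha$, the first limit follows.

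The second limit follows from the first and Theorem 3.1. When $\xi=\pi/2$, we use (12) and $\hat\epsilon H\to0$ to see that $\log\mathcal R=o(\hat bT)$. $\square$

*Proof of Proposition 4.3.* Use the variable $r=\hat\omega(T-t)\in[0,s]$, and put $\Lambda_p=\lambda/(2\hat\epsilon)$. By (1) and (5), the position in $\hat z$ is
$$\hat\epsilon\,\big(\Lambda_p\psi(r)-\eta(r)X\big),\qquad\psi(r)=e^{\ell(r)-\hat\epsilon r}.$$
Let $m_p(r)$ and $\hat\epsilon W_p(r)$ be the mean and variance of wealth, and put $q_p=\Lambda_p\psi-\eta m_p$. Itô's lemma gives
$$-\frac{dm_p}{dr}=\delta m_p+\theta_*q_p,$$
$$-\frac{dW_p}{dr}=\big[2\delta-2\theta_*\eta+\hat\epsilon\,(1,-\eta)G(1,-\eta)'\big]W_p+(m_p,q_p)G(m_p,q_p)',$$
with $m_p(s)=1$ and $W_p(s)=0$.

By Proposition 3.1, $\eta\to\tan$ and $\psi\to\sec$ uniformly on a compact interval that eventually contains $[0,s]$. By (9) and the continuous dependence of solutions of linear equations on their coefficients, $(m_p,W_p)$ converges uniformly to the solution of
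$$-m'=\theta q,\qquad-W'=-2\theta W\tan r+\gamma(m^2+q^2),\qquad q=\Lambda\sec r-m\tan r,$$
with $m(\xi)=1$ and $W(\xi)=0$. The integrating factors $\cos^\theta r$ and $\cos^{2\theta}r$ give the stated $m$ and
$$W(0)=\gamma\int_0^\xi\cos^{2\theta}r\,(m^2+q^2)\,dr.$$
The myopic mean tends to $1$, and the myopic variance is asymptotic to $\hat\epsilon\gamma\xi$. This proves (13).

For $\theta=1$, let $j(r)=m(r)\cos r=\cos\xi+\Lambda(\xi-r)$. The integrand in (13) equals $(j^2\tan r)'+\Lambda^2$, which gives the last claim. $\square$
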